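# The Limits of Unbiased Risk Estimation for Learning with Augmented Classes when the Mixture Proportion Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning with augmented classes (LAC), the testing distribution contains classes that never occur in the labeled data. Zhang, Zhao, Ma and Zhou showed that unlabeled data yield an unbiased estimator of the testing risk, provided the mixture proportion $\theta$ is given. We determine when this proviso can be removed, assuming that $\theta$ is identified by an anchor set. The anchor belongs to a known family $\mathcal C$, avoids the augmented classes, and carries at least a fraction $\alpha$ of the known classes. The absence of augmented classes is also allowed.

Let $s$ be the one-centered star number of $\mathcal C$. With fixed sample sizes, an unbiased estimator exists if and only if $\alpha=1$ and $s<\infty$, and the least total sample size is then exactly $s+1$. For sequential estimators with uniformly bounded variance, we determine which moments of the sample size can be uniformly bounded. There are four possible answers: all moments, those below $2$, those below $1$, or none. For finite $s$, the answer changes sharply at $\alpha=1-1/s$. Bounded variance and finite expected sample size are also incompatible with unbiasedness under the kernel separability condition used by Zhang et al., even on three points.

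## 1 Introduction

A classifier deployed in an open environment will meet classes that were missing from its training labels. Learning with augmented classes (LAC) [1, 2] asks the learner to recognize such instances while still classifying the known classes well. Since no augmented instance is labeled, even evaluating a classifier is difficult.

Zhang et al. [1] address the difficulty with unlabeled data. Under their class shift condition, the testing distribution is a mixture in which the known classes have proportion $\theta$. The testing risk can then be rewritten using only labeled and unlabeled expectations. The resulting unbiased estimator underlies their EULAC approach, its generalization bounds and its cross validation procedure. It was later extended to arbitrary losses [3].

The estimator contains $\theta$, however, and a learner who has never seen the augmented classes is unlikely to know their frequency. The analysis in [1] treats $\theta$ as given, while the kernel implementation substitutes an estimate [4]. Convergence rates for such estimates are known [4, 5, 6]. They do not say whether unbiasedness can be retained.

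In this paper we answer that question for every nontrivial anchor family that contains the whole space. The answer depends on the anchor mass, the VC dimension, and a star number $s$. Finite $s$ is known to characterize learning from positive examples alone [7, 8]. For separable classes, therefore, *a fixed-sample unbiased risk estimator exists precisely when the region of the known classes can be learned without unlabeled data*. Linear separability in the plane is already insufficient. Our main contributions are as follows.

1. We show that fixed-sample unbiased estimation requires separable classes and at least $s+1$ examples. A matching estimator uses $s$ labeled examples and one unlabeled example.
2. We classify sequential unbiased estimators of bounded variance by the moments of their sample size, including the endpoint exponents. The lower bounds count only labeled examples and hold even if the unlabeled distribution is known exactly.
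3. We show that the obstruction also limits biased procedures. Over many separable environments, each supplying a bounded sample, consistent selection among finitely many classifiers is possible if and only if $s<\infty$.

## 2 Unbiased Risk Estimation with an Unknown Proportion

This section describes the problem and reduces it to the estimation of $\theta$.

### 2.1 Problem Setup and Anchor Condition

**LAC problem.** Labeled examples are drawn from a distribution $P_{\sf kc}$ on $\mathcal X\times\{1,\dots,K\}$, with marginal $\mu$ on $\mathcal X$. Augmented instances have distribution $P_{\sf ac}$ and share the label $\sf ac$. Under the class shift condition [1], unlabeled examples are drawn from the testing marginal
$$\nu=\theta\mu+(1-\theta)P_{\sf ac},\qquad \theta\in[0,1].$$
We call $(P_{\sf kc},P_{\sf ac},\theta)$ an *environment*.

**Anchor condition.** Some assumption is needed to identify $\theta$ [5], and we use the standard one [6]. Throughout, $\mathcal C$ is a known family of sets containing $\mathcal X$ and at least one other nonempty set. Including $\mathcal X$ allows for the possibility that no augmented class appears.

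**Definition 1 (Anchor Condition).** For $\alpha\in(0,1]$, the model $\mathcal P(\mathcal C,\alpha)$ consists of all environments for which some $C\in\mathcal C$ satisfies
$$\mu(C)\ge\alpha\quad\text{and}\quad(1-\theta)P_{\sf ac}(C)=0 .$$

The anchor $C$ is unknown. The case $\alpha=1$ says that the known and augmented classes are *separable* by $\mathcal C$. Singletons are assumed measurable, and our lower bounds use finitely supported distributions. The upper bounds assume the usual measurability conditions of VC theory, which are automatic for countable $\mathcal X$.

**Definition 2 (One-Centered Star Number [7]).** A set $Z=\{z_1,\dots,z_t\}$ is a *star* if there are $C_1,\dots,C_t\in\mathcal C$ with $C_i\cap Z=Z\setminus\{z_i\}$. The star number $s$ is the supremum of the sizes of stars.

We write $d$ for the VC dimension of $\mathcal C$. Every shattered set is a star, so $1\le d\le s$.

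### 2.2 From the Risk to the Mixture Proportion

For a bounded loss $\ell$, the risk rewriting of [1, 3] reads
$$R(f)=\theta\,\mathbb E_{P_{\sf kc}}\big[\ell(f(x),y)-\ell(f(x),{\sf ac})\big]+\mathbb E_{\nu}\big[\ell(f(x),{\sf ac})\big].\tag{1}$$

Suppose $\hat\theta$ is unbiased. Substitute it in (1), and replace the expectations by averages over fresh examples. By independence, the result is unbiased for every $f$.

Conversely, under the 0-1 loss, the classifier that always predicts $\sf ac$ has risk $\theta$. Under the convex one-versus-rest risk of [1], with $\psi(z)-\psi(-z)=-z$, the constant scores $f_1=\dots=f_K=0$ and $f_{\sf ac}=1$ have risk $\theta+\psi(1)+K\psi(0)$.

Thus estimating the risks of all classifiers without bias is equivalent to estimating $\theta$ without bias. We state our results for $\theta$. The lower bounds apply to every risk estimator, whether or not it has the form (1).

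**Sequential estimators.** A sequential estimator draws independent labeled and unlabeled examples adaptively, and may randomize. It halts almost surely after $N$ examples and outputs a real number $\hat\theta$.

**Definition 3 (Order).** For $p>0$, the estimator has *order $p$* on a model $\mathcal P$ if $\mathbb E\hat\theta=\theta$ throughout $\mathcal P$ and
$$\sup_{\mathcal P}\mathbb E\hat\theta^{2}<\infty,\qquad \sup_{\mathcal P}\mathbb E N^{p}<\infty .$$

In particular, order $1$ asks for bounded variance and bounded expected sample size.

## 3 Approach

We now describe the estimators that match our lower bounds.

**Fixed sample sizes.** Let $\alpha=1$ and $s<\infty$. An entry of a tuple is *exposed* if some set in $\mathcal C$ omits it and contains all the other entries. The exposed entries of a tuple $T$ form a star, so their number $v(T)$ is at most $s$. Given $n_l\ge s$ labeled points $S$ and unlabeled points $u_1,\dots,u_{n_u}$, define
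$$\hat\theta=\frac1{n_u}\sum_{j=1}^{n_u}G(S;u_j),\qquad 
G(S;u)=\frac{(n_l+1)\,\mathbb 1\{u\text{ is not exposed in }(S,u)\}}{n_l+1-v(S,u)}.\tag{2}$$
An augmented point is always exposed, so it contributes nothing. The weight compensates for the known points that are exposed as well. This is a two-sample form of the volume estimator of Baldin and Reiß [9], with the count taken after adding $u$.

**Randomized telescoping.** When $d<\infty$, we write $\theta$ as a telescoping sum of expectations at doubling sample sizes and sample one term, following [11, 12]. Up to logarithms, the terms have size $n^{-1/2}$ in general and $n^{-1}$ for separable classes.

**Large anchors.** When $\alpha>1-1/s$, a constant fraction of the known-class distribution lies inside every plausible anchor. We construct a weight function $h$ that vanishes outside the true anchor, so that $\theta=\mathbb E_\nu h/\mathbb E_\mu h$. A smooth Bernoulli factory [13] lets us estimate this ratio without bias.

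## 4 Theoretical Analysis

We treat fixed sample sizes first, then sequential estimators, and finally classifier selection. The proofs are in the Appendix.

**Fixed sample sizes.**

**Theorem 1.** *Consider estimators that use $n_l\ge1$ labeled and $n_u\ge1$ unlabeled examples.*

1. *If $\alpha<1$, none is unbiased on $\mathcal P(\mathcal C,\alpha)$.*
2. *If $n_l+n_u\le s$, none is unbiased on $\mathcal P(\mathcal C,1)$.*
3. *If $n_l\ge s$, estimator (2) is unbiased on $\mathcal P(\mathcal C,1)$. If $n_l\ge2s$, it lies in $[0,2]$ and*
$$\operatorname{Var}\hat\theta\le \frac1{n_u}+\frac{6s^2}{n_l^2}.$$

The least total sample size in the separable model is therefore $s+1$. Parts 1 and 2 place no restriction on the variance. The next result shows that abundant unlabeled data cannot compensate for a large star.

**Proposition 1.** *Suppose $\mathcal C$ has a star of size $t\ge\max\{n_l,2\}$. An estimator that is given $\nu$ exactly, uses $n_l$ labeled examples, and is unbiased on $\mathcal P(\mathcal C,1)$ has variance at least $t/(8n_l^2)$ in some environment.*

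**Sequential estimators.** Our main theorem covers every pair $(\mathcal C,\alpha)$. We set $1/\infty=0$.

**Theorem 2.** *An estimator of order $p>0$ on $\mathcal P(\mathcal C,\alpha)$ exists exactly in the following ranges.*

| Case | Condition | Attainable orders |
|---|---|---|
| (a) | $s<\infty$ and $\alpha>1-1/s$ | every $p$ |
| (b) | $d<\infty$, $s=\infty$ and $\alpha=1$ | $p<2$ |
| (c) | $d<\infty$, $\alpha<1$ and $\alpha\le1-1/s$ | $p<1$ |
| (d) | $d=\infty$ | none |

*The impossibility statements remain true if the estimator is given $\nu$ and $N$ counts only labeled examples.*

Zhang et al. estimate $\theta$ under the kernel separability condition of [4]. With tolerance zero and margin $\gamma$, it requires a function $h$ of RKHS norm less than one such that $\mathbb E_{P_{\sf ac}}h=\inf h\le\mathbb E_\mu h-\gamma$. The lower bound in case (c) applies to this condition as well.

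**Corollary 1.** *Let $\mathcal X$ have three points, with kernel $\kappa(x,x')=\mathbb 1\{x=x'\}$. Suppose a sequential estimator is unbiased, with uniformly bounded variance, on all environments satisfying kernel separability with tolerance $0$ and margin $1/2$. Then for every $\theta_0\in(0,1)$, its expected number of labeled examples is infinite in some such environment with $\theta=\theta_0$.*

**Remark 1.** In cases (a) and (b), the average of $n$ independent estimators of order $1$ has expected sample size $O(n)$ and variance $O(1/n)$, with constants depending on $(\mathcal C,\alpha)$. Using it in EULAC preserves convexity, because $\theta$ multiplies a linear term. If the scores are bounded by $\Lambda r$, as in [1], the empirical risk changes uniformly by at most $2\Lambda r|\hat\theta-\theta|$. Hence the uniform deviation bound of [1] grows by only $O(n^{-1/2})$ in expectation.

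**Selection in changing environments.** Bias matters when many small evaluations are averaged. Suppose there are $T$ periods. Each has its own environment in $\mathcal P(\mathcal C,1)$ and independently supplies $n_l$ labeled and $n_u\ge1$ unlabeled examples. A procedure sees all the data and selects a classifier from a finite set $\mathcal F$. Its *excess risk* is the average 0-1 risk of its choice over the periods, minus the least such average in $\mathcal F$.

**Theorem 3.**

1. *If $s<\infty$ and $n_l\ge2s+1$, some procedure has expected excess risk $O\big(\sqrt{\log(2|\mathcal F|)/T}\big)$.*
2. *Let $s=\infty$ and $K=1$, and let $\mathcal F$ consist of the two constant classifiers. For all $n_l,n_u,T$, every procedure has worst-case expected excess risk at least*
$$\frac1{4n_u^2}-\frac1{\sqrt T}.$$

**Overview of theoretical results.** When $\theta$ is given, (1) needs one labeled example, one unlabeled example and no structural assumption. When $\theta$ must be inferred from an anchor, unbiasedness survives at a fixed sample size only for separable classes with finite star number. It survives with bounded variance and bounded expected sample size exactly in cases (a) and (b).

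## 5 Related Work and Discussion

**Risk rewriting and mixture proportions.** The unbiased LAC estimators of [1, 3] take the proportion as an input. Lu et al. [18] prove that risk rewriting is impossible from a single unlabeled sample. That obstruction is a lack of supervision, whereas the risk is identifiable in all our models. Work on proportion estimation [4, 5, 6] and open set label shift [19] establishes identifiability and convergence rates. Our telescoping estimators start from the ratio estimator of [5, 6] and the set estimator of [14]. To our knowledge, the existence of exactly unbiased estimators had not been characterized.

**Volume estimation.** The closest earlier construction is due to Baldin and Reiß [9], who study Poisson points in a convex body. Their volume estimator is unbiased for known intensity and nearly unbiased otherwise. Baldin [10] extends the framework to intersection-stable families. The weight in (2) comes from this work. Theorem 1 identifies when it gives exact unbiasedness, and shows that no estimator can use fewer examples in total.

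**Learning from positive examples.** This model goes back to Natarajan [24]. Improper learnability in it is characterized by finiteness of $s$; see [7, 8] for the result and its history. Our covering argument for large anchors follows the method that Hanneke and Yang [15] use to bound the disagreement coefficient by a star number.

**Sequential unbiased estimation.** Randomized telescoping is due to McLeish [11] and Rhee and Glynn [12]. Estimating a reciprocal by a randomized geometric series is also standard [23]. For functions of one Bernoulli parameter, [13, 17] relate smoothness to the tail of the simulation time. Our lower bounds use the Chapman–Robbins method [22], moment matching [20], and the principle that unbiased estimation forces differentiability [16]. The new ingredient is the role of stars. Each of their $t$ points gives a perturbation that lowers $\theta$, yet these perturbations cancel on average in the data.

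## 6 Examples

We apply the results to several families, adding $\mathcal X$ to each where necessary.

**Thresholds on a fixed score.** The sets are nested, so $s=1$. Case (a) holds for every $\alpha>0$.

**Axis-parallel boxes in $\mathbb R^D$.** Each point of a star is the unique maximizer or minimizer of a coordinate. The points $\pm e_i$ form a star, so $s=2D$. For separable classes, $2D+1$ examples are necessary and sufficient. Every order is attainable when $\alpha>1-1/(2D)$, while order $1$ is unattainable at $\alpha=1-1/(2D)$.

**Halfspaces in $\mathbb R^D$, $D\ge2$.** Here $d=D+1$. Distinct unit vectors form a star, with $C_i=\{x:\langle x,z_i\rangle<1\}$, so $s=\infty$. Linearly separable classes therefore admit no fixed-sample unbiased estimator. They admit an estimator of order $1$, but none of order $2$.

**Convex sets in the plane.** Points on a circle are shattered, so case (d) holds.

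## 7 Conclusion

We have determined when the unbiased LAC risk estimator can dispense with the mixture proportion under anchor conditions. The star number fixes both the least sample size and the critical anchor mass. Together with the VC dimension, it places every model in one of four sequential regimes. One question left open is the least worst-case bias at fixed sample sizes for separable VC families with $s=\infty$, when the variance is unrestricted.

## Appendix: Proofs

In every lower bound, all labeled examples have label $1$. We write $\delta_z$ for the point mass at $z$.

### A.1 Proof of Theorem 1

**Part 1.** Choose $C\in\mathcal C$ and points $x\in C$, $z\notin C$. Let $\mu=a\delta_x+(1-a)\delta_z$ with $a\in[\alpha,1]$, and let $P_{\sf ac}=\delta_z$. Then $b=\nu(\{x\})$ ranges over $[0,a]$, and $\theta=b/a$. The expectation of a fixed-sample estimator is a polynomial $\Psi(a,b)$. Unbiasedness gives $a\Psi(a,b)=b$ on an open set, hence identically. This fails at $a=0$.

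**Part 2.** Take a star $Z$ of size $t=n_l+n_u$, and suppose an unbiased estimator exists. Averaging over its internal randomness, we may assume it is deterministic on $Z^t$. These averages are finite, because every sample has positive probability when $\mu=\nu$ is uniform on $Z$.

For $\mu$ and $\nu$ with weight vectors $a,b\in\mathbb R^t$, the expectation is a polynomial $\Psi(a,b)$, homogeneous of degree $n_l$ in $a$ and of degree $n_u$ in $b$. Write $|a|=\sum_i a_i$. Since $\mathcal X\in\mathcal C$, every environment with $\theta=1$ belongs to the model. Hence, as polynomials,
$$\Psi(a,a)=|a|^t.\tag{3}$$

Let $a\ge0$ be nonzero with $a_i=0$, and let $\tau\ge0$. The normalizations of $a$ and $a+\tau e_i$ form an environment with anchor $C_i$ and $\theta=|a|/(|a|+\tau)$. Therefore
$$\Psi(a,a+\tau e_i)=|a|^{n_l+1}(|a|+\tau)^{n_u-1}.$$
Differentiating at $\tau=0$ gives $\partial_{b_i}\Psi(a,a)=(n_u-1)|a|^{t-1}$ for these $a$, and hence on the whole hyperplane $a_i=0$. So for some polynomial $Q_i$,
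$$\partial_{b_i}\Psi(a,a)=(n_u-1)|a|^{t-1}+a_iQ_i(a).$$
Multiply by $a_i$ and sum over $i$. By Euler's identity and (3), the left side becomes $n_u|a|^t$. Thus
$$(a_1+\dots+a_t)^t=\sum_{i=1}^t a_i^2\,Q_i(a).$$
The monomial $a_1\cdots a_t$ has coefficient $t!$ on the left and $0$ on the right, a contradiction.

**Part 3.** Write $n=n_l$. Fix a tuple of $n+1$ points, and let each entry in turn play the role of $u$. Exactly $n+1-v\ge1$ entries are not exposed, so the resulting values of $G$ sum to $n+1$. By exchangeability, $\mathbb E\,G(S;u)=1$ when $u\sim\mu$. If $\theta<1$ and $u\sim P_{\sf ac}$, the anchor almost surely contains $S$ and omits $u$, so $G=0$. Hence $\mathbb E\hat\theta=\theta$.

Now let $n\ge2s$. Then $G\in\{0\}\cup[1,1+2s/n]\subseteq[0,2]$, so $\operatorname{Var}(\hat\theta\mid S)\le1/n_u$. Define
$$\operatorname{cl}(S)=\bigcap\{C\in\mathcal C:S\subseteq C\},\qquad M=1-\mu(\operatorname{cl}(S)).$$
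The point $u$ is exposed exactly when $u\notin\operatorname{cl}(S)$. Thus $\mathbb E[\hat\theta\mid S]=\theta g(S)$, where $\mathbb Eg=1$ and $1-M\le g\le1+2s/n$. It follows that
$$\operatorname{Var}\hat\theta\le 1/n_u+\mathbb EM^2+4s^2/n^2 .$$

It remains to bound $\mathbb EM^2$, the probability that two further points from $\mu$ both lie outside $\operatorname{cl}(S)$. For each tuple $T$, choose a minimal subtuple $B(T)$ with the same closure. By minimality it is a star, so it has at most $s$ entries.

In a tuple $T$ of length $n+2$, call a pair of entries *bad* if both lie outside the closure of the other $n$. A bad pair contains an entry $i$ of $B(T)$, and its other entry belongs to $B(T\setminus i)$. Otherwise one of the two would lie in the closure of the rest. There are therefore at most $s^2$ bad pairs. Exchangeability gives $\mathbb EM^2\le s^2/\binom{n+2}2\le2s^2/n^2$. ∎

### A.2 Lower Bounds in Theorem 2, and Proofs of Proposition 1 and Corollary 1

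In each construction, $\nu$ is the same in all the environments being compared. We may therefore treat the entire unlabeled sequence as internal randomness. In this subsection $N$ is the number of labeled examples, which is a stopping time. We write $V$ for the uniform bound on $\mathbb E\hat\theta^2$.

**Case (b): order $2$ is impossible.** Suppose $\mathbb EN^2\le B$ throughout the model. Take a star $Z$ of size $t\ge2$, and let $\nu$ be uniform on $Z$.

- Under $P_0$, let $\mu=\nu$ and $\theta=1$.
- Under $P_i$, let $\mu$ be uniform on $Z\setminus\{z_i\}$, with $P_{\sf ac}=\delta_{z_i}$ and $\theta=1-1/t$. The anchor is $C_i$.

Let $\bar P$ be the average of the laws of the data under $P_1,\dots,P_t$. If the first $k$ labeled examples take $D_k$ distinct values, their likelihood ratio under $\bar P$ against $P_0$ is
$$L_k=(1-D_k/t)(1-1/t)^{-k}.$$
This is a $P_0$-martingale with $L_0=1$. Given the past, $D_{k+1}-D_k$ is a Bernoulli variable of variance at most $k/t$.

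Fix a positive integer $m$ and put $n=mt$. Since $(1-1/t)^{-t}\le4$, the increment $L_{k+1}-L_k$ has conditional variance at most $16^mk/t^3$ for $k<n$. Orthogonality of the increments gives
$$\mathbb E_0(L_{N\wedge n}-1)^2\le\frac{16^m}{t^3}\sum_{k<n}k\,P_0(N>k)\le\frac{16^m\,\mathbb E_0N^2}{2t^3}.\tag{4}$$

By unbiasedness,
$$\frac1t=\mathbb E_0\big[\hat\theta(1-L_N);N\le n\big]+\mathbb E_0[\hat\theta;N>n]-\bar{\mathbb E}[\hat\theta;N>n].$$
Apply Cauchy–Schwarz to each term, using (4) for the first and the tail bound $B/n^2$ for the others. Multiplying by $t$ gives
$$1\le\sqrt{VB}\,\Big(\frac{4^m}{\sqrt t}+\frac2m\Big).$$
Since $s=\infty$, we may let $t\to\infty$ and then $m\to\infty$. This is a contradiction.

**Proof of Proposition 1.** Use the same environments, with $N=n_l\le t$ and $m=1$. By (4),
$$\frac1t=\mathbb E_0\big[(\hat\theta-1)(1-L_{n_l})\big]\le\sqrt{\operatorname{Var}_0(\hat\theta)\cdot 8n_l^2/t^3}.$$
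Rearranging proves the claim. ∎

**Case (c): order $1$ is impossible.** Choose a star $Z$ of finite size $t\ge2$ with $\alpha\le1-1/t$. Let $\nu$ and $P_0$ be as above. For $0<\epsilon<1/t$, define
$$\mu_{i,\epsilon}=\frac{\nu-\epsilon\delta_{z_i}}{1-\epsilon},\qquad P_{\sf ac}=\delta_{z_i},\qquad\theta=1-\epsilon .$$
These environments have unlabeled marginal $\nu$. They belong to the model because $\mu_{i,\epsilon}(C_i)\ge1-1/t\ge\alpha$. We show that $\mathbb E_0N=\infty$.

Suppose otherwise, and fix $i$. The likelihood ratio of the stopped sample is
$$L_\epsilon=\prod_{k\le N}\frac{1-t\epsilon\mathbb 1\{x_k=z_i\}}{1-\epsilon}.$$
Almost sure halting gives $\mathbb E_0L_\epsilon=1$ and $\mathbb E_0[\hat\theta^2L_\epsilon]\le V$. The pointwise derivative of $L_\epsilon$ at zero is
$$S_i=\sum_{k\le N}\big(1-t\mathbb 1\{x_k=z_i\}\big).$$
Under $P_0$, the summands have mean zero and variance $t-1$. Since $\mathbb E_0N<\infty$, Wald's identities give $\mathbb E_0S_i^2=(t-1)\mathbb E_0N$ and
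$$\mathbb E_0[L_\epsilon-1-\log L_\epsilon]
=\mathbb E_0N\Big(\log(1-\epsilon)-\tfrac1t\log(1-t\epsilon)\Big)
=\tfrac{\epsilon^2}2\,\mathbb E_0S_i^2+o(\epsilon^2).$$

The nonnegative variables $(L_\epsilon-1-\log L_\epsilon)/\epsilon^2$ converge pointwise to $S_i^2/2$, and their means converge to its mean. By Scheffé's lemma they converge in $L^1(P_0)$. Since $(\sqrt x-1)^2\le x-1-\log x$ for $x>0$, uniform integrability yields
$$(\sqrt{L_\epsilon}-1)/\epsilon\longrightarrow S_i/2\quad\text{in }L^2(P_0).$$

The variables $\hat\theta(\sqrt{L_\epsilon}+1)$ have $L^2(P_0)$ norm at most $2\sqrt V$ and converge pointwise to $2\hat\theta$. They therefore converge weakly to $2\hat\theta$. By unbiasedness,
$$-1=\frac{\mathbb E_0[\hat\theta(L_\epsilon-1)]}{\epsilon}
=\mathbb E_0\Big[\frac{\sqrt{L_\epsilon}-1}{\epsilon}\cdot\hat\theta\big(\sqrt{L_\epsilon}+1\big)\Big]\longrightarrow\mathbb E_0[\hat\theta S_i].$$
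Thus $\mathbb E_0[\hat\theta S_i]=-1$ for every $i$. But $\sum_iS_i=0$ identically, a contradiction.

**Proof of Corollary 1.** Let $\mathcal X=\{z_0,z_1,z_2\}$, let $\mu_0$ be uniform on $\{z_1,z_2\}$, and fix $\nu=\theta_0\mu_0+(1-\theta_0)\delta_{z_0}$. For $i\in\{1,2\}$ and $0\le\epsilon<1/2$, take
$$\mu_{i,\epsilon}=\frac{\mu_0-\epsilon\delta_{z_i}}{1-\epsilon},\qquad\theta=\theta_0(1-\epsilon).$$
The corresponding $P_{\sf ac}$ is supported on $\{z_0,z_i\}$. Let $h$ equal $-1/2$ on these two points and $1/2$ on the third. Its RKHS norm is $\sqrt3/2$. Moreover, $\mathbb E_{P_{\sf ac}}h=\inf h=-1/2$ and $\mathbb E_{\mu_{i,\epsilon}}h\ge0$. Kernel separability therefore holds with margin $1/2$.

The labeled likelihood ratios are those of case (c) with $t=2$. If $\mathbb E_0N<\infty$, that argument gives $\mathbb E_0[\hat\theta S_i]=-\theta_0$ for both $i$. This contradicts $S_1+S_2=0$. ∎

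**Case (d): every order is impossible.** Suppose $\mathbb EN^p\le B$ throughout the model. Let $\nu$ be uniform on a shattered set $Z$ of size $2t$, and let $P_0$ have $\mu=\nu$ and $\theta=1$.

Define $\bar P$ by choosing a uniformly random half $H$ of $Z$, with $\mu$ uniform on $H$, $P_{\sf ac}$ uniform on $Z\setminus H$, and $\theta=1/2$. Since $Z$ is shattered, each of these environments has an anchor of mass one.

Under either law, the first $n$ labeled points, conditioned on being distinct, form a uniformly random tuple of distinct points of $Z$. Their laws therefore differ by at most $n^2/t$ in total variation. We can couple the two runs so that the outputs differ with probability at most $\eta=n^2/t+B/n^p$. Cauchy–Schwarz gives $1/2\le2\sqrt{V\eta}$. Letting $t\to\infty$ and then $n\to\infty$ yields a contradiction.

An estimator of order $p$ also has every smaller positive order, so all the impossibility statements follow. ∎

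### A.3 Upper Bounds in Theorem 2

Constants in this subsection may depend on $\mathcal C$, $\alpha$ and $p$, but not on the environment. We use two published results.

**VC inequalities** [21, Sections 3 and 5.1]. Let $\mathcal D$ have finite VC dimension, and let $\hat Q$ be the empirical distribution of $n$ independent points from $Q$. With probability at least $1-1/(2n^2)$, every $D\in\mathcal D$ satisfies
$$|\hat Q(D)-Q(D)|\le\sqrt{\varepsilon_n},\qquad Q(D)\le2\hat Q(D)+\varepsilon_n,\qquad\hat Q(D)\le2Q(D)+\varepsilon_n.\tag{5}$$
Here $\varepsilon_n=c\log(2n)/n$, and $c$ depends only on the VC dimension. We apply this with $\mathcal D$ consisting of the members of $\mathcal C$ and their pairwise differences.

**Smooth Bernoulli factories** [13, Theorem 8]. Let $F:[0,1]\to(0,1)$ belong to the Hölder class $C^\sigma[0,1]$, where $\sigma>0$ is not an integer. An $F(q)$-coin can be simulated from a $q$-coin and a fair coin so that the probability of needing more than $n$ tosses is $O(n^{-\sigma/2})$, uniformly in $q\in[0,1]$.

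We also record the telescoping device of [11, 12].

**Lemma 1.** *Suppose that for each $j\ge0$ a statistic $\Delta_j$ uses $O(2^j)$ examples, with*
$$\sum_j\mathbb E\Delta_j=\theta,\qquad\mathbb E\Delta_j^2=O\big((j+1)^22^{-\beta j}\big).$$
*Then an estimator of order $p$ exists for every $p<\beta$.*

*Proof.* Choose $r\in(p,\beta)$. Draw $J$ with probabilities $w_j\propto2^{-rj}$, and output $\Delta_J/w_J$. The second moment is $\sum_j\mathbb E\Delta_j^2/w_j=O(1)$, and the mean is $\theta$. Also $\mathbb EN^p=O(\sum_jw_j2^{pj})=O(1)$. ∎

**Case (c).** From $n$ examples of each kind, compute
$$\tilde\theta_n=\inf\{\hat\nu(C)/\hat\mu(C):C\in\mathcal C,\ \hat\mu(C)\ge\alpha/2\}\in[0,1].$$
Let $\eta$ be the largest deviation of either empirical measure over $\mathcal C$. Since $\nu\ge\theta\mu$, every admissible ratio is at least $\theta-4\eta/\alpha$. If $\eta\le\alpha/2$, the true anchor is admissible and has ratio at most $\theta+4\eta/\alpha$. Hence $|\tilde\theta_n-\theta|\le4\eta/\alpha$, which also holds trivially when $\eta>\alpha/2$.

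By (5), $\mathbb E(\tilde\theta_n-\theta)^2=O(\log(2n)/n)$. Lemma 1 applies with $\beta=1$, taking $\Delta_0=\tilde\theta_1$ and $\Delta_j=\tilde\theta_{2^j}-\tilde\theta_{2^{j-1}}$.

**Case (b).** The true anchor $C$ now satisfies $\mu(C)=1$ and $\nu(C)=\theta$. Draw $n$ examples of each kind. Among the sets in $\mathcal C$ containing all the labeled points, let $\hat C_n$ contain the fewest unlabeled points. The anchor $C$ is almost surely a candidate.

Suppose (5) holds for both samples. Since $\hat\mu(C\setminus\hat C_n)=0$,
$$\nu(C\setminus\hat C_n)=\theta\mu(C\setminus\hat C_n)\le\varepsilon_n .$$
By minimality, $\hat\nu(\hat C_n\setminus C)\le\hat\nu(C\setminus\hat C_n)\le3\varepsilon_n$, so $\nu(\hat C_n\setminus C)\le7\varepsilon_n$. Including the failure probability,
$$\mathbb E\big[\nu(\hat C_n\triangle C)^2\big]\le64\varepsilon_n^2+n^{-2}.\tag{6}$$

Let $\Delta_j$ be the average of $\mathbb 1_{\hat C_{2^j}}-\mathbb 1_{\hat C_{2^{j-1}}}$ over $2^j$ fresh unlabeled points, with $\hat C_{1/2}=\emptyset$. By (6), the means telescope to $\theta$. Given the two sets, the second moment of $\Delta_j$ is at most $w^2+2^{-j}w$, where $w$ is the $\nu$-mass of their symmetric difference. So $\mathbb E\Delta_j^2=O((j+1)^24^{-j})$ by (6), and Lemma 1 applies with $\beta=2$.

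**Case (a).** We may assume $p\ge1$. Choose $\tau$ with $1-\alpha<\tau<1/s$. Put $a=s\tau$ and $b=(1+a)/2$, so that $a<b<1$.

*Step 1: a weight supported on the anchor.* Call an entry of an $m$-tuple *shallow* if it is omitted by a set in $\mathcal C$ that omits at most $\tau m$ entries. Take a minimal collection of such sets that together omit all the shallow entries. By minimality, each set omits an entry that all the others contain. These entries form a star, so the collection has at most $s$ members. Hence at most $am$ entries are shallow.

Let $q(x)$ be the probability that $x$ is shallow in $(S,x)$, where $S\sim\mu^{m-1}$. Exchangeability gives $\mathbb E_\mu q\le a$. If $x$ lies outside the true anchor, then
$$q(x)\ge\Pr\big(1+\operatorname{Bin}(m-1,1-\alpha)\le\tau m\big).$$
Fix $m$ large enough that the right side is at least $b$.

Choose an integer $r>2p+1$. Define $\varphi(y)=\max\{b-y,0\}^r$ and $h=\varphi\circ q$. Then $h$ vanishes outside the anchor. Since $\varphi$ is convex and nonincreasing,
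$$\mathbb E_\nu h=\theta\,\mathbb E_\mu h,\qquad\mathbb E_\mu h\ge h_0:=(b-a)^r>0.\tag{7}$$

*Step 2: estimating both means.* Given $x$, one toss of a $q(x)$-coin costs $m-1$ labeled examples. The function $F=1/4+\varphi/2$ takes values in $[1/4,3/4]$ and belongs to $C^{r-1/2}[0,1]$. The Bernoulli factory therefore produces a bit $\xi$ of mean $F(q(x))$, at a cost with uniformly bounded $p$-th moment.

The variable $2\xi-1/2$ has conditional mean $h(x)$ and absolute value at most $3/2$. Call it $W$ when $x$ is drawn from $\mu$, and $Y$ when $x$ is drawn from $\nu$.

*Step 3: estimating the ratio.* Put $\lambda=h_0/3$ and $\rho=1-h_0^2/3$. By (7),
$$\mathbb E(1-\lambda W)^2\le1-2\lambda h_0+\tfrac94\lambda^2=1-\tfrac5{12}h_0^2<\rho .$$
Draw $J$ with $\Pr(J=j)=(1-\rho)\rho^j$ for $j\ge0$. Using independent copies $Y,W_1,\dots,W_J$, output
$$\hat\theta=\frac{\lambda Y}{(1-\rho)\rho^J}\prod_{i=1}^J(1-\lambda W_i).$$
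The second moment is bounded by a convergent geometric series that does not depend on the environment. By (7),
$$\mathbb E\hat\theta=\lambda\,\mathbb E_\nu h\sum_{j\ge0}(1-\lambda\mathbb E_\mu h)^j=\frac{\mathbb E_\nu h}{\mathbb E_\mu h}=\theta .$$
Finally, Minkowski's inequality conditional on $J$ gives $\mathbb EN^p=O(\mathbb E(J+1)^p)=O(1)$. ∎

### A.4 Proof of Theorem 3

**Part 1.** In each period, compute (2) from $2s$ labeled examples and one unlabeled example. Substitute it in (1), using one further labeled example for the first expectation and the same unlabeled example for the second. For every $f$, the result is unbiased and lies in $[-2,3]$.

The periods are independent. By Hoeffding's inequality and a union bound, the expected maximum error of the averaged estimates over $\mathcal F$ is $O(\sqrt{\log(2|\mathcal F|)/T})$. The minimizer of these averages has excess risk at most twice the maximum error.

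**Part 2.** Put $m=n_u$. Let $\mathcal W$ be the space of polynomials of degree at most $m$ with no linear term. For $w\in\mathcal W$, Markov's polynomial inequality on $[0,1]$ gives
$$1=|w'(0)-1|\le2m^2\sup_{y\in[0,1]}|w(y)-y|.$$
By the Hahn–Banach and Riesz theorems, some signed measure on $[0,1]$ of total variation one annihilates $\mathcal W$ and integrates $y$ to at least $1/(2m^2)$. Its positive and negative parts each have mass $1/2$. Doubling them gives two probability measures that agree on $\mathcal W$ and whose means differ by some $g\ge1/m^2$.

Let $y_0$ be the midpoint of these means. Mix each measure equally with $\delta_{1-y_0}$. The resulting priors $\pi_+$ and $\pi_-$ agree on $\mathcal W$ and have means $1/2\pm g/4$.

Take a star $Z$ of large size $t$. Independently in each period, draw $y\sim\pi_\pm$ and a uniform point $z\in Z$. Let $\mu$ be uniform on $Z\setminus\{z\}$, with $P_{\sf ac}=\delta_z$ and $\theta=1-y$. Each such environment lies in $\mathcal P(\mathcal C,1)$.

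Consider the modified experiment in which all known-class points within a period are drawn without replacement. It differs from the true experiment by $O(T(n_l+m)^2/t)$ in total variation. In the modified experiment, let $A\subseteq\{1,\dots,m\}$ be the positions of a period's augmented examples.

- If $|A|\le1$, the data form a uniformly random tuple of distinct points, whatever $A$ is.
- Each $A$ with $|A|\ge2$ determines the law of the data. Its probability is $y^{|A|}(1-y)^{m-|A|}$, a polynomial in $\mathcal W$.

The modified data therefore have the same law under both priors. So the total variation distance $\eta$ between the true data laws tends to zero as $t\to\infty$.

Let $\bar y$ be the average of $y$ over the periods. Always predicting $1$ has average risk $\bar y$, and always predicting $\sf ac$ has average risk $1-\bar y$. Their difference $2\bar y-1$ has mean $\pm g/2$ and standard deviation at most $1/\sqrt T$. Averaged over the two priors, the expected excess risk is at least
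$$\frac g4\Big(\Pr\nolimits_+(\text{select }1)+\Pr\nolimits_-(\text{select }{\sf ac})\Big)-\frac1{\sqrt T}\ \ge\ \frac{1-\eta}{4m^2}-\frac1{\sqrt T}.$$
Letting $t\to\infty$ completes the proof. ∎
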